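# The Cost of Noncommutativity in Inexact Entropic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Online mirror descent with negative entropy is fragile when its updates are solved only approximately. Schlisselberg, Sherman, Koren and Mansour showed that on the simplex, i.i.d. losses remove this fragility. We ask whether the same is true for the matrix version of the algorithm, matrix multiplicative weights. It is not, and we determine the correct rates in every fixed dimension $d$.

Let $\varepsilon=e^{-L}$ be the error of each update, assumed at least polynomially small. With arbitrary errors, the best expected regret over all step sizes is $\Theta(\sqrt T+T/L)$ already for $d=2$, as it is for adversarial losses. When the errors cannot depend on future losses, a new rate appears: the regret is $\Theta(\sqrt T+(T/L)^{2/3})$ for every $d\ge3$. Thus $\Theta(T^{1/4})$ digits of precision are necessary and sufficient for optimal regret. For $d=2$, $O(\log T)$ digits suffice against such errors.

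## 1 Introduction

Matrix multiplicative weights is online mirror descent (OMD) with the negative von Neumann entropy (Tsuda et al., 2005). It is a standard tool in semidefinite programming (Arora and Kale, 2007), online PCA (Warmuth and Kuzmin, 2008) and the learning of quantum states (Aaronson et al., 2018). Its decision set is $\mathcal K_d=\{W\succeq0:\operatorname{Tr}W=1\}$, the matrix analogue of the simplex. Given a step size $\eta$ and a loss matrix $\ell_t$, it moves from $W_t$ to the minimizer over $\mathcal K_d$ of

$$\phi_t(W)=\eta\langle \ell_t,W\rangle+D(W\|W_t),\qquad D(W\|V)=\operatorname{Tr}W(\log W-\log V).\tag{1}$$

The step involves a matrix logarithm and a matrix exponential, so it is computed only approximately.

Schlisselberg et al. (2025) studied OMD when each subproblem is solved up to an additive error $\varepsilon$. For negative entropy on the simplex, adversarial losses force $\varepsilon$ to be exponentially small in $\eta T$. For i.i.d. losses, a polynomially small $\varepsilon$ gives optimal regret for all approximate trajectories at once. The reason is that errors can seriously distort only coordinates of negligible weight, and under i.i.d. losses the best coordinate is not among them.

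Guarantees for multiplicative weights usually carry over to matrices, so we ask: **does stochastic robustness survive when the losses do not commute?**

We show that it fails, by a mechanism that has no counterpart on the simplex. The negligible eigenvalues of $W_t$ determine how fast its dominant eigenvector turns in each direction. A solver that alters only these eigenvalues can therefore convert zero-mean noise into a steady drift away from the optimum.

### 1.1 Summary of contributions

Write $L=\log(1/\varepsilon)$, and regard $d$ as fixed.

- **Arbitrary errors.** For one fixed distribution of rank-one $2\times2$ losses, some approximate trajectory has linear regret unless $L=\Omega(\eta T)$. This threshold is tight. The solver that achieves it looks only one round ahead.
- **Causal errors, $d\ge3$.** Suppose the solver cannot see future losses. Our main result is that for $1/T\le\eta\le1/\sqrt T$ the worst-case expected regret is
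$$\Theta\Big(\frac1\eta+\frac{\eta^2T^2}{L^2}\Big).$$
With the usual $\eta=1/\sqrt T$ and polynomially small errors, this is $\Theta(T/\log^2T)$.
- **Causal errors, $d=2$.** Polynomially small errors suffice for optimal regret. So the lookahead in the first result and the third dimension in the second are both needed.

| Decision set | Errors | Regret with the best $\eta$ | $L$ needed for $O(\sqrt T)$ | Polynomial $\varepsilon$? |
|---|---|---|---|---|
| simplex (Schlisselberg et al.) | arbitrary | $O(\sqrt T)$ | $O(\log T)$ | yes |
| $\mathcal K_2$ | causal | $\Theta(\sqrt T)$ | $O(\log T)$ | yes |
| $\mathcal K_d$, $d\ge3$ | causal | $\Theta(\sqrt T+(T/L)^{2/3})$ | $\Theta(T^{1/4})$ | no |
| $\mathcal K_d$, $d\ge2$ | arbitrary | $\Theta(\sqrt T+T/L)$ | $\Theta(\sqrt T)$ | no |

*Table 1: Entropic OMD with i.i.d. losses. Constants depend on $d$.*

The main technical difficulty is the causal upper bound. The usual potential $D(U\|W_t)$ can be made arbitrarily large by a single error. We replace it with two coupled potentials that ignore the negligible eigenvalues.

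### 1.2 Related work

The closest work is Schlisselberg et al. (2025), whose error model we adopt. Their Theorem 7 is the positive result for the simplex described above. Their Theorem 8 gives an $\widetilde\Omega(T^{2/3})$ lower bound for stochastic losses on a specially built polytope. That construction has dimension proportional to $L$, works by trapping a coordinate near zero, and has no matching upper bound. Our lower bounds use a standard domain of constant dimension and a loss distribution independent of $T,\eta,\varepsilon$, and they are tight. Inexact Euclidean proximal methods were analyzed by Schmidt et al. (2011), among others. Vansover-Hager et al. (2026) study the sensitivity of mirror descent to its initialization.

For matrices, Garber and Kaplan (2020) analyze an implementation that replaces all trailing eigenvalues by one common small value. They prove local convergence under strict complementarity. Their general bound for inexact sequences contains the changes in $D(U\|\cdot)$ caused by the errors, which $\varepsilon$ does not control. The solvers in our lower bounds resemble theirs, but use two different small values. The sketching methods of Allen-Zhu and Li (2017) and Carmon et al. (2019) work from the cumulative loss, so their approximations are not fed back through the iterate.

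Several ingredients are borrowed. Moving tangentially in order to gain distance at second order is the strategy of Spencer's (1977) balancing game and of Kohn and Serfaty (2006). Our main potential uses a smoothed Euclidean projection of $\log W_t$, a matrix relative of sparsemax (Martins and Astudillo, 2016). The expansion (4) below is the one used to prove Klein's inequality (see Carlen, 2010).

## 2 Preliminaries

All matrices are $d\times d$ and Hermitian, with $d\ge2$ and $\langle A,B\rangle=\operatorname{Tr}AB$. Our lower bounds use only real matrices. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms. Losses satisfy $\|\ell_t\|\le1$, the step size is $\eta\in(0,1]$, and

$$\operatorname{Regret}(U)=\sum_{t=1}^T\langle\ell_t,W_t-U\rangle,\qquad U\in\mathcal K_d .$$

**Inexact matrix multiplicative weights.** The minimizer of (1) is

$$W_t^+=\exp(\log W_t-\eta\ell_t)/Z_t,\qquad Z_t=\operatorname{Tr}\exp(\log W_t-\eta\ell_t),$$

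and $\phi_t(W)-\min\phi_t=D(W\|W_t^+)$. An *$\varepsilon$-approximate trajectory* is a sequence of positive definite $W_t\in\mathcal K_d$ with $W_1=I/d$ and $D(W_{t+1}\|W_t^+)\le\varepsilon$. The quantum Pinsker inequality then gives

$$\|W_{t+1}-W_t^+\|_1\le\sqrt{2\varepsilon}.\tag{2}$$

Our upper bounds use only (2). The Golden–Thompson inequality and Hoeffding's lemma give

$$\log Z_t\le\log\operatorname{Tr}(W_te^{-\eta\ell_t})\le-\eta\langle\ell_t,W_t\rangle+\eta^2/2.\tag{3}$$

**Definition 1 (causal errors).** For i.i.d. losses, a trajectory is *causal* if there is a filtration $(\mathcal F_t)$ such that $W_t$ is $\mathcal F_{t-1}$-measurable, while $\ell_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

**A hard distribution.** For $k\in\{2,3\}$ with $k\le d$, let $\mathcal P_k$ be the law of $\ell=-xx^\top$. Here $x=e_1$ with probability $1/2$, and otherwise $x$ is uniform on the unit sphere of $\mathbb R^k\subseteq\mathbb C^d$. This is online PCA with an eigengap of $1/2$. The best comparator in expectation is $U^\star=e_1e_1^\top$.

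**Additional notation.** The letters $c,C$ denote positive absolute constants. We write $C_d$ for a quantity bounded by $Cd^{C}$, and $a\lesssim b$ for $a\le C_db$. The *spread* of $X$ is $\lambda_{\max}(X)-\lambda_{\min}(X)$.

## 3 Arbitrary errors

The guarantee for the simplex covers every trajectory, even one chosen after all losses are drawn. Its matrix analogue is false.

**Theorem 2.** *There is $c>0$ such that the following holds for $d\ge2$ and $\log(dT)\le L\le c\eta T$. For losses drawn i.i.d. from $\mathcal P_2$, there is an $\varepsilon$-approximate trajectory, with $W_t$ determined by $\ell_1,\dots,\ell_t$, such that $\mathbb E\operatorname{Regret}(U^\star)=\Omega(T)$.*

Here is the idea. After a warm-up, $W_t$ is very close to a rank-one matrix $vv^\top$. If its other eigenvalue is $e^{-\Lambda}$, an exact step turns $v$ by an angle of order $\eta/\Lambda$. The solver is free to take $\Lambda$ of order $L$, which lets $v$ move, or to take $\Lambda$ huge, which freezes it. By allowing only counterclockwise moves, it turns $v$ away from $e_1$ in $O(L/\eta)$ rounds.

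The range of $L$ in Theorem 2 is tight. The next statement is the matrix form of Theorem 5 of Schlisselberg et al. (2025).

**Theorem 3.** *If $\varepsilon\le\eta^2e^{-4\eta T}/(32d^2T^2)$, then for every loss sequence, every $\varepsilon$-approximate trajectory and every $U$,*

$$\operatorname{Regret}(U)\le\frac{\log d}\eta+\frac{\eta T}2+1 .$$

## 4 Causal errors

### 4.1 Dimension three and above

A solver that runs online cannot look ahead. In dimension three it can still do substantial harm.

**Theorem 4.** *There is $c>0$ such that the following holds for $d\ge3$ and $\log(dT)\le L\le c\eta T$. For losses drawn i.i.d. from $\mathcal P_3$, there is a causal $\varepsilon$-approximate trajectory with*

$$\mathbb E\operatorname{Regret}(U^\star)=\Omega\Big(\min\Big\{T,\frac{\eta^2T^2}{L^2}\Big\}\Big).$$

The solver now has two negligible eigenvalues. It lets $v$ move in the direction orthogonal to both $v$ and $e_1$, and freezes the direction that leads toward $e_1$. A move of either sign then shrinks $\langle v,e_1\rangle$ by a factor $1-\Theta(\eta^2/L^2)$, and these losses accumulate.

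Our main theorem shows that no causal solver does more harm than this, under any loss distribution.

**Theorem 5.** *Let $L\ge24d\log(dT)$. For all i.i.d. losses, every causal $\varepsilon$-approximate trajectory and every $U$,*

$$\mathbb E\operatorname{Regret}(U)\le\frac{\log d}\eta+\frac{\eta T}2+1+C_d\,\frac{\eta^2T^2}{L^2}.$$

The first two terms are the standard bound for the exact algorithm. No eigengap is assumed.

### 4.2 Robustness in dimension two

For $d=2$ there is only one negligible eigenvalue. The solver can change the speed of the top eigenvector, but it cannot prefer one direction to another.

**Theorem 6.** *There is $C$ such that for $d=2$ and $L\ge C\log(2T)$, all i.i.d. losses, every causal $\varepsilon$-approximate trajectory and every $U$,*

$$\mathbb E\operatorname{Regret}(U)\le\frac{\log2}\eta+C\eta T+C .$$

Together, these theorems give Table 1.

**Corollary 7.** *Fix $d$, and let $L\ge Cd\log(dT)$ for a sufficiently large $C$. Consider $\inf_\eta\sup\mathbb E\operatorname{Regret}(U)$, where the supremum is over i.i.d. loss distributions, comparators and $\varepsilon$-approximate trajectories. Up to factors depending only on $d$, it equals*

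- *$\sqrt T+T/L$ for arbitrary trajectories and $d\ge2$;*
- *$\sqrt T+(T/L)^{2/3}$ for causal trajectories and $d\ge3$;*
- *$\sqrt T$ for causal trajectories and $d=2$.*

## 5 Analysis overview

This section proves Theorem 5 from four lemmas, which are proved in Appendix C. Since the regret is at most $2T$, we may assume $T\ge2$ and $\eta\ge1/(3T)$. Set

$$\Lambda=\frac L{24d}\ge\log(dT),\qquad\gamma=\frac\eta\Lambda\le1,\qquad X_t=-\frac{\log W_t}\Lambda,\qquad X_t^+=-\frac{\log W_t^+}\Lambda .$$

The smallest eigenvalues of $X_t$ and $X_t^+$ lie in $[0,1]$. An exact step adds $\gamma\ell_t$ and a multiple of $I$ to $X_t$. An error can change the large eigenvalues of $X_t^+$ drastically, but it barely affects the part of the spectrum below $6d$.

### 5.1 A clipped divergence

For a smooth scalar function $h$, let $B_h(A,X)=\operatorname{Tr}[h(A)-h(X)-h'(X)(A-X)]$. Let $a_j$ and $x_i$ be the eigenvalues of the two arguments. Let $p_{ij}$ be the squared overlap of the corresponding unit eigenvectors. The matrix $(p_{ij})$ is doubly stochastic, and

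$$B_h(A,X)=\sum_{i,j}p_{ij}B_h(a_j,x_i),\qquad B_h(a,x)=\int_{[a,x]}h''(y)\,|a-y|\,dy,\tag{4}$$

where $[a,x]$ is the interval between $a$ and $x$.

Let $\chi$ be the smooth function that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $-\chi'(y)$ proportional to $e^{-1/(y(1-y))}$ in between. Put

$$g(x)=\int_x^\infty\chi,\qquad f(x)=\int_x^\infty g,\qquad m=5d .$$

Both $f$ and $g$ are convex and vanish on $[1,\infty)$. For $x\le0$ we have $g(x)=\frac12-x$.

For each $X$ there is a unique scalar $\mu(X)$ such that $\widetilde X=X-\mu(X)I$ satisfies $\operatorname{Tr}g(\widetilde X)=m$. Since $m/d\le g(\lambda_{\min}(\widetilde X))\le m$,

$$-m\le\lambda_{\min}(\widetilde X)\le-4,\qquad 1\le\operatorname{Tr}\chi(\widetilde X)\le d.\tag{5}$$

Given $A$ and $X$, work in an eigenbasis of $\widetilde X$, with eigenvalues $x_i$. Let $\kappa_{ik}$ be the average of $\chi$ over $[x_i,x_k]$, and let

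$$Y=\widetilde A-\widetilde X,\qquad y_0=\frac{\operatorname{Tr}\chi(\widetilde X)Y}{\operatorname{Tr}\chi(\widetilde X)} .$$

We define the *clipped divergence* $\Phi$ and two dissipation terms by

$$\Phi(A,X)=B_f(\widetilde A,\widetilde X),\qquad\mathcal C=\sum_{i,k}\kappa_{ik}\,|(Y-y_0I)_{ik}|^2,\qquad\mathcal E=B_g(\widetilde A,\widetilde X).$$

All three are nonnegative. They do not change when a multiple of $I$ is added to either argument.

The second potential is a clipped form of $D(uu^*\|W)/\Lambda$, for a unit vector $u$:

$$J(X)=\langle u,q(X)u\rangle,\qquad q(\xi)=\int_0^\xi\chi(y-2)\,dy .$$

Thus $q(\xi)=\xi$ for $\xi\le2$, and $q$ is constant on $[3,\infty)$. We write $J'[V]$ for the derivative of $J$ at $X$ in direction $V$. Note that $0\le J'[I]\le1$.

The first lemma says that both potentials are smooth and almost unaffected by the errors.

**Lemma 8.**

1. *The first and second derivatives of $\Phi$ at $(A,X)$ have norm $\lesssim1+\|A\|$. Those of $J$ have norm $\lesssim1$.*
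2. *$|\Phi(A,X_{t+1})-\Phi(A,X_t^+)|\lesssim\gamma^2(1+\|A\|)$ and $|J(X_{t+1})-J(X_t^+)|\lesssim\gamma^2$.*
3. *For $t\le1/\gamma$, the spread of $X_t$ is at most $3$.*

We will take $A$ to be the scaled mean cumulative loss. The next two lemmas show that the mean dynamics amplify $\Phi$ at a rate strictly slower than $t^2$.

**Lemma 9.** *For all $A,X$,*

$$\frac d{ds}\Phi(A+sA,X+sA)\Big|_{s=0}\le2\Phi-\mathcal C-\mathcal E .$$

*If $A$ and $X$ have spread at most $4$, then $Y$ is the traceless part of $A-X$ and $\mathcal C=2\Phi=\|Y\|_F^2$.*

**Lemma 10.** *For all $A,X$, we have $\Phi\lesssim\mathcal C+\mathcal E$.*

The last lemma bounds the terms that clipping adds to the standard regret analysis. Its left side would vanish if $q$ were the identity.

**Lemma 11.** *Let $W\in\mathcal K_d$ be positive definite and $X=-\Lambda^{-1}\log W$. If $0\preceq A\preceq2T\cdot I$ and $Au=0$, then*

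$$J'[A]+\langle A,W\rangle\,(1-J'[I])\lesssim\Phi+\mathcal C .$$

### 5.2 Proof of Theorem 5

Let $M=\mathbb E\ell_1-\lambda_{\min}(\mathbb E\ell_1)I$, so that $0\preceq M\preceq2I$. Take a unit vector $u$ with $Mu=0$, and put $r_t=\langle M,W_t\rangle$. By causality, $\mathbb E\operatorname{Regret}(U)\le\sum_t\mathbb Er_t$. Let $A_t=\gamma tM$, and let $\Phi_t,\mathcal C_t,\mathcal E_t$ be evaluated at $(A_t,X_t)$.

**Step 1: the divergence stays small.** Up to multiples of $I$, an exact step moves $(A_t,X_t)$ by $\gamma(M,\ell_t)$. By causality, the conditional mean of this move is $(A_t,A_t)/t$, again up to multiples of $I$. Taylor's theorem and Lemmas 8 and 9 give

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\frac1t\,\mathbb E[2\Phi_t-\mathcal C_t-\mathcal E_t]+C_d\gamma^2(1+\gamma t).\tag{6}$$

For $t\le1/\gamma$ both spreads are at most $4$, so the bracket is nonpositive by Lemma 9. The same lemma gives $\Phi_1\lesssim\gamma^2$. Hence $\mathbb E\Phi_t\lesssim\gamma^2t$ for $t\le1/\gamma+1$.

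For $t>1/\gamma$, Lemma 10 supplies $\rho\in(0,1]$ with $1/\rho\lesssim1$ such that

$$\mathbb E\Phi_{t+1}\le\Big(1+\frac{2-\rho}t\Big)\mathbb E\Phi_t+2C_d\gamma^3t .$$

This recursion preserves the bound $\mathbb E\Phi_t\le C_d'\gamma^3t^2$ whenever $C_d'\ge2C_d/\rho$. So $\mathbb E\Phi_t\lesssim\gamma^2t+\gamma^3t^2$ for all $t$. Summing (6) and using $\Phi_{T+1}\ge0$ bounds the dissipation as well:

$$\sum_{t=1}^T\frac{\mathbb E[\Phi_t+\mathcal C_t]}t\lesssim\gamma^2T+\gamma^3T^2.\tag{7}$$

**Step 2: from divergence to regret.** We have $X_t^+=X_t+\gamma(\ell_t-\zeta_tI)$, where $\zeta_t=-\eta^{-1}\log Z_t\in[-1,1]$. By (3), $\zeta_t\ge\langle\ell_t,W_t\rangle-\eta/2$. Lemma 8 and $J'[I]\in[0,1]$ give

$$J(X_{t+1})\le J(X_t)+\gamma\big(J'[\ell_t]-\langle\ell_t,W_t\rangle J'[I]\big)+\frac{\gamma\eta}2+C_d\gamma^2 .$$

The conditional mean of the expression in parentheses is

$$J'[M]-r_tJ'[I]=-r_t+\frac{J'[A_t]+\langle A_t,W_t\rangle(1-J'[I])}{\gamma t}.$$

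Apply Lemma 11, sum over $t$ and divide by $\gamma$. Since $J\ge0$ along the trajectory and $J(X_1)=(\log d)/\Lambda$, (7) yields

$$\sum_{t=1}^T\mathbb Er_t\le\frac{\log d}\eta+\frac{\eta T}2+C_d(\gamma T+\gamma^2T^2).$$

Finally, $C_d\gamma T\le1+C_d^2\gamma^2T^2$ and $\gamma=24d\eta/L$. ∎

## 6 Discussion

The stochastic robustness of negative entropy does not extend from the simplex to density matrices. For matrices, the required precision depends on whether the solver can anticipate the losses and on whether $d\ge3$. On the simplex, polynomial precision suffices regardless.

Our lower bounds concern worst-case solvers, and they use eigenvalues as small as $e^{-T^3}$. They show that an objective-value certificate is insufficient, and make no claim about a particular numerical routine. Recomputing each iterate from the cumulative loss avoids the problem, by the FTRL analysis of Schlisselberg et al. (2025).

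Our rates are tight in $T$ and $L$, but we have not determined their dependence on $d$. It remains open whether the factors $24d$ and $C_d$ in Theorem 5 can be made polylogarithmic.

## Appendix structure

Appendix A proves Theorem 3. Appendix B proves the lower bounds, Theorems 2 and 4. Appendix C proves Lemmas 8–11. Appendices D and E prove Theorem 6 and Corollary 7.

## A Proof of Theorem 3

Let $\delta=\eta/(2T)$. We show by induction that $W_{t+1}\succeq(1-\delta)W_t^+$.

An exact step lowers $\lambda_{\min}$ by a factor of at most $e^{2\eta}$. If the claim holds before round $t$, then

$$\lambda_{\min}(W_t^+)\ge(1-\delta)^Te^{-2\eta T}/d\ge e^{-2\eta T}/(2d).$$

The assumption on $\varepsilon$ now gives $\sqrt{2\varepsilon}\le\delta\lambda_{\min}(W_t^+)$, and (2) proves the claim for round $t$.

The logarithm is operator monotone, so $D(U\|W_{t+1})\le D(U\|W_t^+)+2\delta$. By (3),

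$$D(U\|W_t^+)-D(U\|W_t)=\eta\langle\ell_t,U\rangle+\log Z_t\le-\eta\langle\ell_t,W_t-U\rangle+\eta^2/2 .$$

Sum over $t$, use $D(U\|W_1)\le\log d$, and divide by $\eta$. ∎

## B Lower bounds

### B.1 Steering the top eigenvector

In this appendix, $\Lambda=6L$, $K=T^3$ and $\gamma=\eta/\Lambda$. When $c$ is small, the hypothesis $\log(dT)\le L\le c\eta T$ forces $T$ to be large. It also gives $\Lambda\le\eta T/12$ and $1/T\le\gamma\le1/24$.

Let $v\in\mathbb R^k$ be a unit vector. Let $n\in\mathbb R^k$ be either zero or a unit vector orthogonal to $v$. Define

$$H(v,n)=\Lambda nn^\top+K(I-vv^\top-nn^\top),\qquad W(v,n)=e^{-H(v,n)}/\operatorname{Tr}e^{-H(v,n)} .$$

The matrix $W(v,n)$ has mass at most $de^{-\Lambda}\le1/(2T)$ outside $v$.

**Lemma 12.** *Let $W_t=W(v,n)$ and $\ell_t=-xx^\top$ with $x\in\mathbb R^k$ a unit vector. The top eigenvector of $W_t^+$ can be written as $v'=av+bn+z\in\mathbb R^k$, with $a\ge0$, $z\perp v,n$, and $b=0$ if $n=0$. Moreover:*

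1. *$\|z\|\le1/K$, $|b|\le\gamma$, and $|b-\gamma\langle n,x\rangle\langle x,v\rangle|\le3\gamma^2$.*
2. *$D(W(v',n')\|W_t^+)\le\varepsilon$ for every admissible $n'$.*

*Proof.* The matrix $H(v,n)+\eta\ell_t$ is real and equals $K\cdot I$ on the last $d-k$ coordinates. By Weyl's inequalities, its smallest eigenvalue $\lambda$ lies in $[-\eta,0]$ and the others are at least $\Lambda-1$. So its bottom eigenvector $v'$ can be taken in $\mathbb R^k$.

Project the eigenvalue equation onto $n$ and onto $\{v,n\}^\perp$. This gives

$$(\Lambda-\lambda)b=\eta\langle n,x\rangle\langle x,v'\rangle,\qquad(K-\lambda)\|z\|\le\eta .$$

Hence $|b|\le\gamma$ and $\|z\|\le\eta/K\le\gamma$. Also $\|v'-v\|^2\le2(1-a^2)\le4\gamma^2$. Replacing $v'$ by $v$ and $\Lambda-\lambda$ by $\Lambda$ therefore changes $b$ by at most $3\gamma^2$.

For the second part, let $H'=H(v,n)+\eta\ell_t-\lambda I$. Then

$$H'v'=0,\qquad\text{and all other eigenvalues of }H'\text{ lie in }[\Lambda-1,K+1].\tag{8}$$

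Since entropy is nonnegative and $dT\le1/\varepsilon$,

$$D(W(v',n')\|W_t^+)\le\langle W(v',n'),H'\rangle+\log\operatorname{Tr}e^{-H'}\le de^{-\Lambda}(K+1+e)\le d\varepsilon^6(T^3+4)\le\varepsilon.\qquad∎$$

Say that $x$ *favors* an orthonormal pair $(v,n)$ in $\mathbb R^k$ if $\langle n,x\rangle\langle x,v\rangle\ge1/4$. Under $\mathcal P_k$ this has probability at least an absolute constant $p>0$, by rotation invariance of the uniform component. When it happens, Lemma 12 gives $b\ge\gamma/8$.

**Warm-up.** Both trajectories begin with exact steps up to $W_\tau$, where $\tau=\lfloor T/2\rfloor$. We have $\mathbb E\|\sum_{t\le\tau}(\ell_t-\mathbb E\ell_t)\|_F^2\le\tau$. So with probability at least $1/2$, this sum has norm at most $\tau/8$. Call this event $E$.

On $E$, the two smallest eigenvalues of $\eta\sum_{t\le\tau}\ell_t$ differ by at least $\eta\tau/4\ge\Lambda$. After subtracting the smallest eigenvalue, this matrix satisfies (8), with a bottom eigenvector in $\mathbb R^k$. On $E$ we may therefore play $W_t=W(v_t,n_t)$ for all $t>\tau$, where $v_t$ is the top eigenvector of $W_{t-1}^+$ and $n_t$ is ours to choose. Outside $E$ we continue with exact steps.

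Finally, for every $W\in\mathcal K_d$,

$$\langle\mathbb E\ell_t,W-U^\star\rangle\ge\tfrac12(1-W_{11})\ge0.\tag{9}$$

In particular, the exact rounds contribute nonnegative expected regret.

### B.2 Proof of Theorem 4

Take $k=3$, and let $n_t$ be a unit vector orthogonal to both $v_t$ and $e_1$, chosen by a fixed measurable rule. This trajectory is causal. Put $o_t=|\langle v_t,e_1\rangle|$. By Lemma 12,

$$o_{t+1}\le a\,o_t+1/K\le(1-b^2/2)\,o_t+1/K,\qquad\mathbb E[b^2\mid\mathcal F_{t-1}]\ge p\gamma^2/64 .$$

It follows that

$$\mathbb E[o_{\tau+1+s}\mid E]\le(1-p\gamma^2/128)^s+s/K .$$

Since $\gamma\ge1/T$, we have $s/K\le T^{-1}\min\{1,s\gamma^2\}$ for $s\le T$. As $T$ is large,

$$\mathbb E[1-o_{\tau+1+s}\mid E]=\Omega(\min\{1,s\gamma^2\}).$$

Also $W_t\succeq\frac12v_tv_t^\top$, so $1-(W_t)_{11}\ge\frac12(1-o_t)$. Summing (9) over the rounds with $s\ge T/4$ gives expected regret $\Omega(T\min\{1,T\gamma^2\})$. ∎

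### B.3 Proof of Theorem 2

Take $k=2$. Write $v_t=(\cos\theta_t,\sin\theta_t)$ and $v_t^\perp=(-\sin\theta_t,\cos\theta_t)$. The solver *stops* at the first $t>\tau$ with $|\cos\theta_t|\le1/2$. It chooses $n_t=v_t^\perp$ if it has not stopped and $x_t$ favors $(v_t,v_t^\perp)$. Otherwise it chooses $n_t=0$.

When $n_t\ne0$, the angle increases by $\arcsin b\in[\gamma/8,2\gamma]$. When $n_t=0$, it changes by at most $2/K$, and these changes total at most $2/T^2$. The steps are too short to jump over an arc where $|\cos\theta|\le1/2$. Hence the solver stops after at most $32/\gamma+1$ favorable rounds.

Each round is favorable with conditional probability at least $p$. So the expected number of rounds played between $\tau$ and stopping is at most $(32/\gamma+1)/p$, which is at most $T/8$ for small $c$. Given $E$, with probability at least $1/2$ the solver stops within $T/4$ rounds. From then on, $1-\cos^2\theta_t\ge1/2$.

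The vector $v_t$ depends only on $\ell_1,\dots,\ell_{t-1}$, and $\|W_t-v_tv_t^\top\|_1\le1/T$. Replacing $W_t$ by $v_tv_t^\top$ changes the regret by at most $1$. Applying (9) to $v_tv_t^\top$ then gives expected regret $\Omega(T)$. ∎

## C The clipped divergence

We use the Daleckii–Krein formulas (Bhatia, 1997, Chapter V). In an eigenbasis of $X$, the first two derivatives of $h(X+sV)$ at $s=0$ have entries

$$h^{[1]}(x_i,x_k)V_{ik}\qquad\text{and}\qquad2\sum_lh^{[2]}(x_i,x_l,x_k)V_{il}V_{lk},$$

where $h^{[1]},h^{[2]}$ are divided differences. Their Frobenius norms are at most $\sup|h'|\,\|V\|_F$ and $\sup|h''|\,\|V\|_F^2$. The suprema are over the convex hull of the spectrum.

### C.1 Proof of Lemma 8

**Part 1.** Differentiating $\operatorname{Tr}g(X-\mu(X)I)=m$ gives

$$\mu'[V]=\operatorname{Tr}\chi(\widetilde X)V\big/\operatorname{Tr}\chi(\widetilde X).\tag{10}$$

The denominator is at least $1$ by (5), so the first two derivatives of $\mu$ are $\lesssim1$. With $\psi(x)=f(x)+xg(x)$, the definition of $\Phi$ becomes

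$$\Phi(A,X)=\operatorname{Tr}f(\widetilde A)-m\mu(A)+\langle g(\widetilde X),A\rangle-\operatorname{Tr}\psi(\widetilde X).\tag{11}$$

On $[-m,\infty)$, the first two derivatives of $f$, $g$ and $\psi$ are $O(m)$. Those of $q$ are bounded on $\mathbb R$. The chain rule proves the claim.

**Part 2.** Let $\widehat X$ be $X$ with each eigenvalue above $6d$ lowered to $6d$. If $\lambda_{\min}(X)\in[0,1]$, then $\mu(X)\le m+1\le6d-1$ by (5). Since $g$ and $\psi$ vanish on $[1,\infty)$, we get $\mu(\widehat X)=\mu(X)$. By (11), $\Phi(A,\widehat X)=\Phi(A,X)$. Clearly also $J(\widehat X)=J(X)$.

The function $w\mapsto\min\{-\Lambda^{-1}\log w,6d\}$ is $e^{6d\Lambda}$-Lipschitz. A Lipschitz scalar function is Lipschitz in Frobenius norm with the same constant, because

$$\|h(A)-h(X)\|_F^2=\sum_{i,j} p_{ij}(h(a_j)-h(x_i))^2 .$$

Now $\varepsilon=e^{-24d\Lambda}$ and $\gamma\ge1/(3T\Lambda)\ge e^{-2\Lambda}$. So (2) gives

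$$\|\widehat X_{t+1}-\widehat X_t^+\|_F\le\sqrt2\,e^{-6d\Lambda}\le\gamma^2/2.\tag{12}$$

The claim follows from Part 1.

**Part 3.** We show by induction that $X_t$ has spread at most $3\gamma(t-1)$ for $t\le1/\gamma$. An exact step adds at most $2\gamma$ to the spread, so $X_t^+\preceq4I$. By (12), the truncation then affects neither $X_t^+$ nor $X_{t+1}$. The error therefore adds at most $\gamma^2\le\gamma$ to the spread. ∎

### C.2 Proof of Lemma 9

Split the direction as $(A,A)=(0,A-X)+(A,X)$.

Along $(0,A-X)$, the matrix $\widetilde X$ moves in the direction $Y-y_0I$, by (10). The divided differences of $f'$ are the $\kappa_{ik}$. So the derivative of $B_f(\widetilde A,\widetilde X)$ is

$$-\sum_{i,k}\kappa_{ik}\,\overline{(Y-y_0I)_{ik}}\;Y_{ik}=-\mathcal C,$$

where we used $\sum_i\kappa_{ii}(Y_{ii}-y_0)=0$.

Along $(A,X)$, we differentiate $\Phi(\beta A,\beta X)$ at $\beta=1$. Define $s(\beta)$ by $\widetilde{\beta X}=\beta\widetilde X+s(\beta)I$, so that $s(1)=0$. Convexity of $g$ gives $-x\chi(x)\ge g(x)-g(0)$. By (10),

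$$s'(1)=\frac{-\operatorname{Tr}\chi(\widetilde X)\widetilde X}{\operatorname{Tr}\chi(\widetilde X)}\ge\frac{m-d}d\ge1 .$$

The convex function $\nu\mapsto B_f(A-\nu I,\widetilde X)$ has derivative $\operatorname{Tr}g(A-\nu I)-m$. Its minimum is therefore $\Phi(A,X)$. Applied to $(\beta A,\beta X)$, this gives

$$\Phi(\beta A,\beta X)\le B_f\big(\beta\widetilde A+s(\beta)I,\ \beta\widetilde X+s(\beta)I\big)=B_{f_\beta}(\widetilde A,\widetilde X),$$

where $f_\beta(x)=f(\beta x+s(\beta))$. Equality holds at $\beta=1$. Since $\chi'\le0$ is supported in $[0,1]$,

$$\partial_\beta f_\beta''(x)\big|_{\beta=1}=2\chi(x)+(x+s'(1))\chi'(x)\le2f''(x)-g''(x).$$

By (4), the derivative along $(A,X)$ is at most $2\Phi-\mathcal E$. This proves the inequality.

If both spreads are at most $4$, then $\widetilde A,\widetilde X\preceq0$ by (5). There $f''=1$ and $g$ is affine. So $\operatorname{Tr}Y=0$, $y_0=0$ and $\kappa_{ik}=1$, which gives $\mathcal C=\|Y\|_F^2=2\Phi$. ∎

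### C.3 Proof of Lemma 10

Let $a_j,x_i\ge-m$ be the eigenvalues of $\widetilde A$ and $\widetilde X$, in increasing order. We need two scalar facts.

**(F1)** If $[a,x]$ contains one of $[\frac14,\frac12]$, $[\frac12,\frac34]$, $[\frac34,\frac78]$, then $B_f(a,x)$ and $B_g(a,x)$ are both at least $c(1+|a|)$. This follows from (4), since $\chi$ and $|\chi'|$ are bounded below on $[\frac14,\frac78]$.

**(F2)** If $a,x\ge-m$ and $\max\{a,x\}>\frac12$, then $B_f(a,x)\lesssim B_g(a,x)$. Indeed, $|\chi'|$ is bounded below on $[\frac14,\frac12]$ and decreasing on $[\frac12,1]$, so $\chi\le C|\chi'|$ on $[\frac14,\infty)$. This handles the part of the integral (4) over $y\ge\frac14$. If there is a part over $y<\frac14$, it is $\lesssim1+|a|$, and (F1) applies.

Define the spectral projections

$$P=\mathbf 1[\widetilde X\le\tfrac12],\qquad P'=\mathbf 1[\widetilde X\le\tfrac34],\qquad Q=\mathbf 1[\widetilde A\le\tfrac12],\qquad\Pi=\mathbf 1[\widetilde A>1].$$

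By (4) and (F1),

$$\operatorname{Tr}(P'\Pi\widetilde A)\lesssim\min\{\Phi,\mathcal E\},\qquad\|(I-P')Q\|_F^2\lesssim\mathcal E.\tag{13}$$

By (F2) and $B_f(a,x)\le(a-x)^2/2$,

$$\Phi\lesssim\mathcal E+\sum_{x_i,a_j\le1/2}p_{ij}(a_j-x_i)^2=\mathcal E+\|PYQ\|_F^2 .$$

The last term is $\lesssim1$, so we may assume $\mathcal E\le1$. Since $P\widetilde X(I-P')=0$ and $\Pi Q=0$,

$$PYQ=PYP'Q+P(I-\Pi)\widetilde A(I-P')Q-P\,\Pi\widetilde A\,P'Q .$$

We bound the Frobenius norms of the three terms.

- On the range of $P'$ we have $\kappa_{ik}\ge\chi(3/4)$. So the first term has norm at most $\|P'YP'\|_F\lesssim\sqrt{\mathcal C}+|y_0|$. Since $\operatorname{Tr}g(\widetilde A)=\operatorname{Tr}g(\widetilde X)$, the definition of $\mathcal E$ reads $\mathcal E=y_0\operatorname{Tr}\chi(\widetilde X)$. Hence $|y_0|\le\mathcal E$.
- The second has norm $\lesssim\sqrt{\mathcal E}$, by (13) and $\|(I-\Pi)\widetilde A\|\le m$.
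- Since $\Pi\widetilde A\succeq0$, the third has norm at most $\|P'\Pi\widetilde AP'\|_F\le\operatorname{Tr}(P'\Pi\widetilde A)\lesssim\mathcal E$.

As $\mathcal E^2\le\mathcal E$, we obtain $\|PYQ\|_F^2\lesssim\mathcal C+\mathcal E$. ∎

### C.4 Proof of Lemma 11

Keep the notation of C.3, and take $u$ as the eigenvector for $a_1$. The eigenvalues of $X$ are $\xi_i=x_i+\mu(X)$, with $\xi_1\in[0,1]$ and $\mu(X)\ge4$. Work in an eigenbasis of $X$. Let $N=\{i:\xi_i\le2\}$, and split $u=u'+u''$ into its parts inside and outside $N$.

**The vector $u''$ is small.** We claim that $\|u''\|^2\le8\Phi$.

- If $a_1\le x_1+\frac12$, then $x_i\ge a_1+\frac12$ for $i\notin N$. Hence $B_f(a_1,x_i)\ge\frac18$ for these $i$, and $p_{i1}=|u_i|^2$ gives the claim.
- Otherwise, $B_f(a_j,x_1)\ge\frac18$ for every $j$, so $\Phi\ge\frac18$.

In particular,

$$(1+\Phi)\|u''\|^2\le9\Phi.\tag{14}$$

**Bounds on $A$.** We have $A=\widetilde A-a_1I$ with $0\le-a_1\le m$. So $\|(I-\Pi)A\|\le m+1$ and $0\preceq\Pi A\preceq(m+1)\Pi\widetilde A$. By (13), $\langle y,\Pi Ay\rangle\lesssim\Phi$ for every $y$ in the range of $P'$ with $\|y\|\le1$. That range contains all eigenvectors with $\xi_i\le3$. Therefore

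$$A_{ii}\lesssim1+\Phi\quad(\xi_i\le3),\qquad\langle A,W\rangle\le\max_{i\in N}A_{ii}+2Tde^{-2\Lambda}\lesssim1+\Phi.\tag{15}$$

Since $Au=0$, we also have

$$\langle u',Au'\rangle=\langle u'',(I-\Pi)Au''\rangle+\langle u',\Pi Au'\rangle\lesssim\Phi.\tag{16}$$

**Conclusion.** We have $0\le1-J'[I]\le\|u''\|^2$. So $\langle A,W\rangle(1-J'[I])\lesssim\Phi$ by (14) and (15).

It remains to bound $J'[A]=\sum_{i,k}q_{ik}\bar u_iA_{ik}u_k$, where $q_{ik}$ is the average of $q'$ over $[\xi_i,\xi_k]$. Since $q'(\xi)=\chi(\xi-2)\le\chi(\xi-\mu(X))$, we have $0\le q_{ik}\le\kappa_{ik}\le1$. Split the sum into three parts.

- The terms with $i,k\in N$ have $q_{ik}=1$. Their sum is bounded by (16).
- The terms with $i=k\notin N$ vanish unless $\xi_i\le3$. Their sum is $\lesssim\Phi$ by (14) and (15).
- In the remaining terms $i\ne k$, so $A_{ik}=(Y-y_0I)_{ik}$, and at least one index is outside $N$. By Cauchy–Schwarz, their sum is at most $(2\|u''\|^2\,\mathcal C)^{1/2}\lesssim\Phi+\mathcal C$. ∎

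## D Proof of Theorem 6

**Coordinates.** Let $\sigma$ be the vector of Pauli matrices. Write $W_t=(I+w_t\cdot\sigma)/2$. Up to multiples of $I$, write $\log W_t=h_t\cdot\sigma$ and $\ell_t=-y_t\cdot\sigma$, with $|y_t|\le1$. Then $w_t=\tanh(|h_t|)\,h_t/|h_t|$, and an exact step is $h_t^+=h_t+\eta y_t$.

Let $\mathbb Ey_t=\Delta u$ with $|u|=1$ and $\Delta\in[0,1]$. The expected regret is at most $\sum_t\mathbb Er_t$, where $r_t=\Delta(1-\langle u,w_t\rangle)$. We may assume $\eta\ge1/(3T)$. We may also assume $\Delta\ge9\eta$, since otherwise $r_t\le18\eta$. Put

$$\alpha=\sqrt{\eta/\Delta}\in[\sqrt\eta,\tfrac13],\qquad\Lambda=L/8 .$$

Let $z_t$ and $z_t^+$ be the projections of $h_t$ and $h_t^+$ onto the ball of radius $\Lambda$. The map $w\mapsto z$ is radial with profile $\min\{\operatorname{artanh}|w|,\Lambda\}$, so it is $e^{2\Lambda}$-Lipschitz. By (2),

$$|z_{t+1}-z_t^+|\le\omega:=2e^{-2\Lambda}\le T^{-3}.$$

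Call round $t$ *inner* if $|h_t|<\Lambda$, and *outer* otherwise. Put $\eta_t=\eta\min\{1,\Lambda/|h_t|\}$, which is $\mathcal F_{t-1}$-measurable. In an outer round, $z_t^+$ is a positive multiple of $z_t+\eta_ty_t$, and $\Lambda-1\le|z_t^+|\le\Lambda$.

**Step 1: outer rounds.** Fix a unit vector $e\perp u$. Put $n=\alpha u+e$ and $s_t=-\langle n,z_t\rangle$. Then

$$(s_{t+1})_+\le(s_t+\xi_t)_++2\omega .$$

In an inner round this holds with $\xi_t=-\eta\langle n,y_t\rangle$. In an outer round, Taylor expansion of $z\mapsto-\Lambda\langle n,z\rangle/|z|$ shows that it holds with

$$\xi_t=-\eta_t\big\langle n+s_tz_t/\Lambda^2,\ y_t\big\rangle+O(\eta_t^2/\Lambda).$$

In both cases $|\xi_t|\le C\eta_t$. Suppose $0\le s_t\le\alpha\Lambda/2$. Since $\Delta\alpha=\eta/\alpha$ and $\Lambda$ is large,

$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le-\eta_t\Delta\alpha/2+C\eta_t^2/\Lambda\le-\eta_t\eta/(4\alpha).$$

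Hoeffding's lemma then gives $\mathbb E[e^{\theta\xi_t}\mid\mathcal F_{t-1}]\le1$ for $\theta=c/\alpha$ with $c$ small. If instead $s_t<0$, then $e^{\theta(s_t+\xi_t)_+}\le2$, because $\eta\le\alpha$.

Let $V_t=e^{\theta(s_t)_+}$. As long as $s_t\le\alpha\Lambda/2$, we have shown that

$$\mathbb E[V_{t+1}\mid\mathcal F_{t-1}]\le e^{2\theta\omega}(V_t+1).$$

Here $V_1=1$ and $\theta\omega T=O(1)$. Stop the process when $s_t$ first exceeds $\alpha\Lambda/2$. By Markov's inequality, this happens by time $T$ with probability $O(Te^{-c\Lambda/2})=O(1/T)$.

Apply this to $e=\pm e',\pm e''$, where $e',e''$ is an orthonormal basis of $u^\perp$. With probability $1-O(1/T)$, for all $t\le T$,

$$\langle u,z_t\rangle\ge-\Lambda/2,\qquad|\langle e',z_t\rangle|,\ |\langle e'',z_t\rangle|\le3\alpha\Lambda/2 .$$

In an outer round $|z_t|=\Lambda$, so $\langle u,z_t\rangle^2/\Lambda^2\ge1-9\alpha^2/2\ge1/2$. The first inequality then forces $\langle u,z_t\rangle>0$. Hence

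$$r_t\le\Delta(9\alpha^2/2+1-\tanh\Lambda)\le5\eta+\omega .$$

The outer rounds therefore contribute $O(\eta T+1)$ in expectation.

**Step 2: inner rounds.** Consider

$$G(z)=\log(2\cosh|z|)-\langle u,z\rangle=\log(1+e^{-2|z|})+|z|\big(1-\langle u,z/|z|\rangle\big).$$

This function is nonnegative, $2$-Lipschitz and $1$-smooth, and $G(0)=\log2$. By the second expression, projecting onto the ball increases it by at most $\omega$.

In an inner round $\nabla G(z_t)=w_t-u$, so

$$\mathbb E[G(z_{t+1})\mid\mathcal F_{t-1}]\le G(z_t)-\eta r_t+\eta^2/2+O(\omega).$$

In an outer round,

$$G(z_{t+1})\le\Lambda\Big(1-\Big\langle u,\frac{z_t+\eta_ty_t}{|z_t+\eta_ty_t|}\Big\rangle\Big)+O(\omega).$$

The first-order term on the right has conditional mean $-\eta_t\Delta(1-\langle u,z_t\rangle^2/\Lambda^2)\le0$. So the conditional mean of $G(z_{t+1})$ is at most $G(z_t)+O(\eta^2+\omega)$.

Sum over all rounds and divide by $\eta$. The inner rounds contribute at most $(\log2)/\eta+O(\eta T+1)$. ∎

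## E Proof of Corollary 7

**Upper bounds.** For arbitrary errors, use Theorem 3 with $\eta=\min\{T^{-1/2},L/(8T)\}$. For causal errors, use Theorem 5 with $\eta=\min\{T^{-1/2},(L/T)^{2/3}\}$ when $d\ge3$. When $d=2$, use Theorem 6 with $\eta=T^{-1/2}$.

**Lower bounds.** Two standard bounds hold already for the exact trajectory, which is causal.

- Take $\ell_t=\operatorname{diag}(s_t,-s_t,1,\dots,1)$, with i.i.d. signs $s_t$ of mean $\pm1/(4\sqrt T)$. The two laws of the loss sequence have total variation distance bounded away from $1$. So one of them gives expected regret $\Omega(\sqrt T)$.
- Take the constant loss $I-e_1e_1^\top$. Then $(W_t)_{11}\le e/(1+e)$ for $t\le1/\eta$, so the regret is $\Omega(\min\{T,1/\eta\})$.

If $L>c\eta T$, these give $\Omega(\sqrt T+T/L)$, which is at least each claimed rate.

If $L\le c\eta T$, Theorem 2 gives $\Omega(T)$ for arbitrary errors. For causal errors and $d\ge3$, combine the two bounds above with Theorem 4 and the inequality

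$$\max\{1/\eta,\ \eta^2T^2/L^2\}\ge(T/L)^{2/3}.$$

This proves the corollary.

The fixed-step rate stated in Section 1.1 follows in the same way. For $1/T\le\eta\le T^{-1/2}$ we have $\eta T\le1/\eta\le T$ and $\eta^2T^2/L^2\le T$. The term $\eta^2T^2/L^2$ is $O(1)$ when $L>c\eta T$, and is attained by Theorem 4 otherwise. ∎
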